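# Counting Karush–Kuhn–Tucker Values and Local Robust Optimal Values in Complex Fractional Programming with Holomorphic Polynomial Data

Claude

*Autonomous unpublished manuscript*

**Abstract** We measure how far robust necessary optimality conditions for nondifferentiable complex fractional programming can be strengthened, by counting the objective values that they leave as candidates. The uncertainty sets are finite, and the data are holomorphic polynomials of degree at most $d$ in $n$ variables. Let $c$ count the additional scenarios and the scalar constraints, let $\rho$ be the joint rank of the square-root terms, and put $m=\min\{n,c+\rho\}$. For fixed $n,c,\rho$, the largest number of Karush–Kuhn–Tucker values has exact order $d^{2n}$, although the data have only $O(d^n)$ coefficients. The number of local robust optimal values is $O(d^{2m})$, with a constant independent of $n$. For $d\ge18$ we construct programs with at least $\lfloor d/18\rfloor^{\sigma}$ such values, where $\sigma=\min\{2m,\lfloor 3m/2\rfloor+c\}$. Thus, when $2c\ge m$, local necessary conditions can reduce the worst-case count to order $d^{2m}$ and no further. We also obtain antiholomorphic polynomial maps of $\mathbb C^n$ of degree less than $d$ with $\Omega(d^{\lfloor 3n/2\rfloor})$ attracting fixed points.

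**Keywords** Complex fractional programming · Robust optimality conditions · Local optimal values · Pluriharmonic polynomials · Lower bounds

**Mathematics Subject Classification** 90C32 · 90C46 · 90C17 · 31C10

## 1 Introduction

Mathematical programming in complex spaces goes back to Levinson [13]. Mond and Craven [15] treated objectives containing the square root of a Hermitian form, and minimax fractional versions were studied in [10,11]. In 2021, Chen et al. [5] allowed independent uncertainty in the numerator, the denominator and the constraints, and gave Karush–Kuhn–Tucker (KKT) conditions for the robust counterpart. Alnabbat and Ahmad [1] later built a second-order dual on such conditions.

A necessary condition is useful to the extent that it shortens the list of candidates for the optimal value. We ask how long this list can be for the conditions of [5], and how short a stronger condition could make it. If the data may involve $\bar z$, the answer is immediate. Their real parts are then arbitrary real polynomials, and sums of univariate polynomials already have order $d^{2n}$ local minima. This is also the order of the algebraic degree computed by Nie and Ranestad [16]. Holomorphic data behave differently. They have only $O(d^n)$ coefficients, and the real part of a nonconstant holomorphic polynomial has at most $d^n$ critical values and no local minimum.

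The closest earlier results concern one variable. Wilmshurst [18] constructed harmonic polynomials of degree $d$ with $d^2$ zeros. In contrast, Khavinson and Świątek [9] proved that $\bar z=p(z)$ has at most $3d-2$ solutions when $\deg p=d>1$, by showing that $\overline{p}$ has at most $d-1$ attracting fixed points. Lundberg et al. [14] recently obtained a linear bound for every fixed degree in $\bar z$. Lee et al. [12] asked whether a bound linear in the topological degree holds in higher dimensions, and An [2] notes that the dynamical argument does not extend directly. We know of no earlier determination of the counts below in several variables.

The paper is arranged as follows. Sect. 2 fixes the model, which has finite uncertainty sets and holomorphic polynomial data, and defines its parameters $c$, $\rho$ and $m$. In Sect. 3, we show that a quotient, one constraint, or a second scenario each suffices to produce order $d^{2n}$ KKT values, which is the largest possible order. For $n\ge2$, a square-root term alone produces order $d^{2n-1}$ nondegenerate KKT points. This is sharp in rank one, and it answers the question of [12] negatively even for holomorphic maps. In Sect. 4, we bound the number of local robust optimal values from both sides. The bounds have the same order, $d^{2m}$, when $2c\ge m$. A gap remains when $2c<m$.

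## 2 Preliminaries

For a positive semidefinite Hermitian matrix $A$, write $\|z\|_A=(z^HAz)^{1/2}$. The robust counterpart considered in [5] is

$$
\min_{z\in\mathbb C^n}\ \max_{(\eta,\gamma)\in U\times V}\frac{\operatorname{Re}f_\eta(z)+\|z\|_A}{\operatorname{Re}g_\gamma(z)-\|z\|_B}\quad\text{subject to}\quad -h(z,\omega)\in S\quad\forall\,\omega\in W,\tag{RCFP}
$$

where $S$ is a polyhedral cone. **Throughout, $U,V,W$ are finite, and $f_\eta$, $g_\gamma$, $h(\cdot,\omega)$ are polynomials in $z$ alone, of degree at most $d$.** The constraints then read $\operatorname{Re}h_l(z)\le0$, $l=1,\dots,q$, with polynomials $h_l$ of degree at most $d$. Put

$$
c=(|U|-1)+(|V|-1)+q,\qquad \rho=\operatorname{rank}(A+B),\qquad m=\min\{n,c+\rho\}.
$$

Let $N=\max_\eta\operatorname{Re}f_\eta+\|\cdot\|_A$ and $D=\min_\gamma\operatorname{Re}g_\gamma-\|\cdot\|_B$. We work on

$$
F=\{z:\ N(z)>0,\ D(z)>0,\ \operatorname{Re}h_l(z)\le0\ \text{for all }l\},
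$$

where the objective equals $\varphi=N/D$. Under the sign assumptions of [5], this discards only the value $0$.

**Definition 2.1** A *local robust optimal solution* is a local minimizer of $\varphi$ on $F$. A point $z\in F$ with $v=\varphi(z)$ is a *KKT point* if

$$
\sum_\eta\lambda_\eta\overline{\nabla f_\eta(z)}-v\sum_\gamma\kappa_\gamma\overline{\nabla g_\gamma(z)}+\sum_l\mu_l\overline{\nabla h_l(z)}+Au_1+vBu_2=0\tag{1}
$$

for some multipliers with the following properties:

- $\lambda$ and $\kappa$ are convex weights on the scenarios attaining $N(z)$ and $D(z)$;
- $\mu_l\ge0$ and $\mu_l\operatorname{Re}h_l(z)=0$;
- $\|u_1\|_A\le1$, $\|u_2\|_B\le1$, $\operatorname{Re}z^HAu_1=\|z\|_A$ and $\operatorname{Re}z^HBu_2=\|z\|_B$.

The sets of values of $\varphi$ at local robust optimal solutions and at KKT points are denoted by $\mathcal L$ and $\mathcal K$.

These are conditions (29)–(32) of [5], except that several $\omega$ may carry multipliers. The examples of Sect. 3 need at most one $\omega$, so the results of that section hold for both versions.

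The symbols $O$ and $\Omega$ refer to $d\to\infty$. We use standard properties of semialgebraic sets [3]. In particular, the realizations of all sign conditions on $s$ polynomials of degree at most $d$ on $\mathbb R^e$ have $O(d^e)$ connected components, with a constant depending on $s$ and $e$ [3, Chap. 7].

A solution of a square real system is *nondegenerate* if the Jacobian is invertible there. A critical point is nondegenerate if it is a nondegenerate zero of the gradient. Nondegenerate solutions persist under $C^1$-small perturbations of the system.

**Lemma 2.1** *Let $\psi$ and $\chi>0$ be smooth on an open subset of $\mathbb C^n\times\mathbb R^e$. Let $(z^i,y^i)$ be finitely many nondegenerate critical points of $\psi$, with distinct $z^i$. There are arbitrarily small complex affine functions $\ell(z)$ for which the corresponding critical points of $\psi+\chi\operatorname{Re}\ell$ have distinct values.*

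*Proof* The $i$th critical value of $\psi+\varepsilon\chi\operatorname{Re}\ell$ has derivative $\chi(z^i,y^i)\operatorname{Re}\ell(z^i)$ at $\varepsilon=0$. These numbers are distinct for generic $\ell$. □

**Definition 2.2** Let $\Sigma\subseteq\mathbb C^n$ be closed. A bounded open set $O\subset\mathbb C^n$ is a *well* of $\psi$ on $\Sigma$ if $\psi$ is continuous on $\Sigma\cap\overline O$ and some $z_0\in\Sigma\cap O$ satisfies $\psi(z_0)<\psi(z)$ for all $z\in\Sigma\cap\partial O$.

The minimum of $\psi$ over $\Sigma\cap\overline O$ is then attained only in $O$. Hence every well contains a local minimizer of $\psi$ on $\Sigma$.

**Lemma 2.2** *Consider finitely many disjoint wells of $\psi$ on $\Sigma$.*

(a) *They remain wells under continuous perturbations of $\psi$ that are uniformly small on their closures.*

(b) *Let $\psi$ and $\Pi\ge0$ be continuous on a closed set $\Sigma'$, with $\Sigma=\{z\in\Sigma':\Pi(z)=0\}$. Then they are wells of $\psi+M\Pi$ on $\Sigma'$ for all large $M$.*

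(c) *Their products with wells of $\psi_1$ on $\Sigma_1$ are wells of $\psi(z)+\psi_1(w)$ on $\Sigma\times\Sigma_1$.*

(d) *There are arbitrarily small complex linear forms $\ell$ for which the minima of $\psi+\operatorname{Re}\ell$ over the wells are distinct.*

*Proof* Part (a) follows from compactness. For (b), the compact set $\{z\in\Sigma'\cap\partial O:\psi(z)\le\psi(z_0)\}$ misses $\Sigma$, so $\Pi$ is bounded away from zero on it. For (c), take a pair of minimizers as the distinguished point.

For (d), the minimum over each well is a finite concave function of $\ell$. Choose a small $\ell$ at which all these functions are differentiable. Their derivatives are given by evaluation at the respective minimizers, which lie in disjoint sets. A small step in a generic direction therefore separates the minima. □

**Lemma 2.3** [14, Theorem 1.1] *Let $P\in\mathbb C[x,y]$ have $\deg_xP=a>\deg_yP=a'\ge1$. If $P(x,\bar x)$ has finitely many zeros, then it has at most $(4a'+1)a-5a'$ zeros.*

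## 3 Karush–Kuhn–Tucker Values of (RCFP)

We begin with an upper bound, which follows by standard semialgebraic arguments.

**Theorem 3.1** *Every instance satisfies $|\mathcal K|=O(d^{2n})$, with a constant depending only on $n$ and $c$.*

*Proof* By the Tarski–Seidenberg theorem, being a KKT point is decided by the signs of a fixed finite family of polynomials in $z,A,B$ and the values and gradients of the data at $z$. The KKT set is thus described by $O(1)$ polynomials of degree $O(d)$ on $\mathbb R^{2n}$, and it has $O(d^{2n})$ components. It suffices to show that $\varphi$ is constant along every continuous semialgebraic path $z(s)$ of KKT points.

For all but finitely many $s_0$, the functions $z$, $N\circ z$ and $D\circ z$ are differentiable at $s_0$. Take $v$ and the multipliers at $z(s_0)$, and set

$$
\Lambda(z)=\operatorname{Re}\Big[\sum\lambda_\eta f_\eta(z)-v\sum\kappa_\gamma g_\gamma(z)+\sum\mu_lh_l(z)+z^HAu_1+vz^HBu_2\Big].
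$$

The Schwarz inequality gives $\Lambda\le N-vD$ on $F$, with equality at $z(s_0)$. By (1), that point is critical for $\Lambda$. Hence $(N-vD)\circ z$ has derivative zero at $s_0$, which means that $(\varphi\circ z)'(s_0)=0$. □

The next lemma trades variables for degree. For integers $\nu\ge1$ and $b\ge2$, put

$$
\Gamma(t)=(t,t^b,\dots,t^{b^{\nu-1}})\in\mathbb C^\nu,\qquad Q(z)=\sum_{j<\nu}(z_{j+1}-z_j^b)^2 .
$$

By writing exponents in base $b$, we can express every polynomial $p(t)$ of degree less than $b^\nu$ as $\tilde p(\Gamma(t))$ with $\deg\tilde p<\nu b$.

**Lemma 3.1** *Let $\psi$ and $\chi>0$ be smooth near $(\Gamma(t_0),y_0)\in\mathbb C^\nu\times\mathbb R^e$, and let $(t_0,y_0)$ be a nondegenerate critical point of $\psi(\Gamma(t),y)$. For large $M$, the function $\psi+M\chi\operatorname{Re}Q$ has a nondegenerate critical point, which tends to $(\Gamma(t_0),y_0)$ as $M\to\infty$.*

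*Proof* Use the coordinates $t=z_1$ and $w_j=z_{j+1}-z_j^b$, and substitute $w=u/M$ into the critical point equations. They are then smooth in $(t,y,u,1/M)$. At $1/M=0$ they read

$$
\nabla_{t,y}\psi(t,0,y)=0,\qquad \nabla_w\psi(t,0,y)+\chi(t,0,y)\,\nabla_u\operatorname{Re}\sum u_j^2=0 .
$$

The quadratic form $\operatorname{Re}\sum u_j^2$ is nonsingular. So this system has a solution over $(t_0,y_0)$ with an invertible block triangular Jacobian, and the implicit function theorem applies. □

**Theorem 3.2** *Fix $n\ge1$. There are instances with $|V|=1$, $B=0$ and $|\mathcal K|=\Omega(d^{2n})$ in each of the following classes:*

(a) *$|U|=1$, $q=0$, and $A$ is any prescribed matrix, possibly zero;*

(b) *$|U|=1$, $q=1$, $g\equiv1$ and $A=0$;*

(c) *$|U|=2$, $q=0$, $g\equiv1$ and $A=0$.*

*Proof* Let $\nu=n$, $b=\lfloor d/(2n)\rfloor$ and $k=b^n-2$. As in Wilmshurst's example [18], we intersect two pencils of rays. Put

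$$
p_0=(t-1)^{k+1},\qquad p_1=t^{k+1},\qquad s=1-1/t.
$$

For real $\mu$,

$$
p_0'-\mu p_1'=(k+1)t^k(s^k-\mu),\qquad p_0-\mu p_1=t^{k+1}s(s^k-\mu)-\mu t^k.\tag{2}
$$

For $\operatorname{Im}s>0$, the angles $\theta=\arg s$ and $\theta'=\arg t$ are the base angles of the triangle $0,1,s$. They are smooth coordinates with range $\theta,\theta'>0$, $\theta+\theta'<\pi$. Hence, for $\iota\in\{0,1\}$, the system

$$
s^k=\mu,\qquad \operatorname{Re}t^{k+\iota}=0\tag{3}
$$

has nondegenerate solutions $(t,\mu)$ with $\mu>0$ at

$$
\theta=\frac{2\pi j}{k},\qquad \theta'=\frac{2\pi l-\pi/2}{k+\iota},\qquad 1\le j,l<k/4 .
$$

There are $\Omega(d^{2n})$ of them, with distinct $t$.

(a) Take $\iota=0$. At these solutions, $\operatorname{Re}p_1=|t|^{k+1}\sin\theta'>0$. By (2), they are nondegenerate solutions of

$$
p_0'-\mu p_1'=0,\qquad \operatorname{Re}(p_0-\mu p_1)=0 .
$$

Eliminating $\mu$ shows that they are nondegenerate critical points of $\operatorname{Re}p_0/\operatorname{Re}p_1$, with positive values $\mu$.

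Put $f=\tilde p_0+MQ$ and $g=\tilde p_1$, and apply Lemmas 3.1 and 2.1 with $\chi=1/\operatorname{Re}g$. The resulting critical points lie in $F$, since $MQ=O(1/M)$ at the points given by Lemma 3.1. This settles the case $A=0$.

If $A\ne0$, translate the variables so that none of these points lies in $\ker A$, and multiply $f$ by a large positive constant. After rescaling the objective, $\|z\|_A$ is a small smooth perturbation near each point.

(b) Take $\iota=1$. By (2), the listed solutions of (3) are nondegenerate critical points of $\operatorname{Re}(p_0-\mu p_1)$ as a function of $(t,\mu)$. Put $f=\tilde p_0+MQ$ and $h_1=-\tilde p_1$.

Lemmas 3.1 and 2.1, with $\chi=1$, give $\Omega(d^{2n})$ critical points of $\operatorname{Re}(f+\mu h_1)$ with $\mu>0$ and distinct values, after a small affine change of $f$. At each of them, $\operatorname{Re}h_1=0$ and $\nabla f+\mu\nabla h_1=0$. Adding a constant to $f$ makes the numerator positive there.

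(c) With the data of (b), take the scenarios $f$ and $f+Rh_1$, where $R$ exceeds all the multipliers $\mu$. Both scenarios are active at the points found, and the weights $1-\mu/R$ and $\mu/R$ satisfy (1). □

**Remark 3.1** Appending the inactive constraints $h_l\equiv-1$ to (a) shows that Theorem 3.1 has the right order for all $n,c,\rho$.

We next isolate the effect of the square-root term.

**Theorem 3.3** *Fix $n\ge2$ and $A\ne0$. Consider $\varphi=\operatorname{Re}f+\|z\|_A$ outside $\ker A$, where $\deg f\le d$.*

(a) *For a suitable $f$, the function $\varphi$ has $\Omega(d^{2n-1})$ nondegenerate critical points with distinct positive values. These are KKT points.*

(b) *If $\operatorname{rank}A=1$, then for every $f$ it has at most $10d^{2n-1}$ nondegenerate critical points.*

*Proof* (a) We use a degeneration in the manner of Viro's patchworking [17]. Let $\nu=n-1$, $b=\lfloor d/n\rfloor$ and $L=\lfloor b^\nu/7\rfloor$. Consider the coprime pairs $(\alpha,\beta)$ with $L<\alpha\le2L$ and $1\le\beta\le b/7$. Each $\beta$ occurs at least $L\phi(\beta)/(2\beta)$ times, where $\phi$ is Euler's function. Since $\phi(\beta)/\beta$ has mean value $6/\pi^2$, there are $\Omega(Lb)$ pairs.

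Order the pairs by increasing $\alpha/\beta$, and multiply those in even positions by $3$. Call the resulting vectors $e_j=(\alpha_j,\beta_j)$, with Euclidean lengths $|e_j|$. For large $\tau$, put

$$
\psi(t,x)=|x|+\operatorname{Re}\sum_j\tau^{-|e_j|}\,t^{\alpha_j}x^{\beta_j+1}.
$$

Fix consecutive vectors $e_j=(\alpha,\beta)$ and $e_{j+1}=(\alpha',\beta')$ with $j$ odd. Define $\xi\in\mathbb R^2$ by $\xi\cdot e_j=|e_j|$ and $\xi\cdot e_{j+1}=|e_{j+1}|$. A unit vector $e$ satisfies $\xi\cdot e\ge1$ only on the short arc between these two directions. Hence $\xi\cdot e_i<|e_i|$ for all other $i$.

As $\tau\to\infty$, the function $\tau^{-\xi_2}\psi(\tau^{\xi_1}t,\tau^{\xi_2}x)$ therefore converges, in $C^2$ on compact subsets of $(\mathbb C\setminus\{0\})^2$, to

$$
|x|+\operatorname{Re}(X+X'),\qquad X=t^\alpha x^{\beta+1},\quad X'=t^{\alpha'}x^{\beta'+1}.
$$

The critical points of this limit are given by

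$$
\alpha X+\alpha'X'=0,\qquad(\beta+1)X+(\beta'+1)X'=-|x| .
$$

Put $\delta=\alpha'\beta-\alpha\beta'>0$ and $\Delta=\delta+\alpha'-\alpha>L$. The equations are equivalent to

$$
X/|x|=-\alpha'/\Delta,\qquad X'/|x|=\alpha/\Delta .
$$

Taking moduli gives a linear system in $(\log|t|,\log|x|)$ with determinant $-\delta$. Taking arguments gives an integer linear system modulo $2\pi$ with determinant $-\Delta$. So the limit has $\Delta$ nondegenerate critical points.

These points persist for large $\tau$. Different $j$ give different $\xi$, and hence different critical points of $\psi$. In total there are $\Omega(L^2b)=\Omega(d^{2n-1})$.

The exponents of $t$ are at most $6L<b^\nu$, and those of $x$ are at most $b$. Lemma 3.1, with $\chi=1$ and $y=x=z_n$, transfers the critical points to a function $\operatorname{Re}f+|z_n|$ with $\deg f\le nb\le d$. They persist when $|z_n|$ is replaced by

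$$
\Big(|z_n|^2+\varepsilon\sum_{j<\operatorname{rank}A}|z_j|^2\Big)^{1/2}
$$

with small $\varepsilon>0$. A linear change of variables turns this term into $\|z\|_A$. Finally, apply Lemma 2.1 and add a constant to $f$.

(b) We may assume that $\|z\|_A=|z_n|$. Put $G_j=\partial_jf$ for $j<n$, and $G_n=z_n(\partial_nf)^2$. At a critical point, $\partial_nf=-\bar z_n/|z_n|$. Since

$$
G_n-\bar z_n=z_n\Big(\partial_nf-\frac{\bar z_n}{|z_n|}\Big)\Big(\partial_nf+\frac{\bar z_n}{|z_n|}\Big),
$$

every nondegenerate critical point is a nondegenerate solution of

$$
G_1=\dots=G_{n-1}=0,\qquad G_n=\bar z_n.\tag{4}
$$

Fix finitely many such solutions. All the perturbations below are small enough to preserve them.

After adding generic constants to $G_1,\dots,G_{n-1}$, their common zero set $Y$ is a smooth curve of degree at most $d^{n-1}$. Let $x$ be a linear form close to $z_n$ that is nonconstant on each component of $Y$. Let $y=G_n+\ell$, where $\ell$ is a small linear form chosen so that $y$ separates the points of a generic fibre of $x$.

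Then $(x,y)$ maps $Y$ birationally onto a plane curve with a reduced equation $P=0$. By Bézout's theorem, $\deg_yP\le d^{n-1}$ and $\deg_xP\le2d^n$. Outside a finite subset of $Y$, the map is an embedding into the smooth part of this curve.

Add a small constant to $y$, translating $P$ accordingly, so that no point of that finite subset satisfies $y=\bar x$. Our solutions now give distinct nondegenerate zeros of $P(x,\bar x)$. Perturb $P$ so that its two degrees equal the bounds above, and subtract a small regular value of $P(x,\bar x)$. All zeros are then nondegenerate, so there are finitely many. Lemma 2.3 bounds their number by $(4d^{n-1}+1)\,2d^n\le10d^{2n-1}$. □

**Remark 3.2** Lee et al. [12, Sect. 1] consider the sum of an orientation-preserving polynomial map of topological degree $n_T$ and an invertible orientation-reversing linear map. They ask whether its number of zeros has a bound linear in $n_T$.

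Take (4) for the rank-one example in (a). For small $\varepsilon>0$, perturb it to

$$
\big(G_j(z)+\varepsilon z_j^{2d}\big)_{j\le n}-(\varepsilon z_1,\dots,\varepsilon z_{n-1},\bar z_n)=0 .
$$

The first map is proper and holomorphic, with $n_T=(2d)^n$, and the linear map reverses orientation. There are $\Omega(n_T^{2-1/n})$ nondegenerate zeros. So no linear bound holds in $\mathbb R^{2n}$ for any $n\ge2$.

## 4 Local Robust Optimal Values of (RCFP)

We now count the values that no local necessary condition can discard. The maximum principle gives an upper bound that does not grow with $n$.

**Theorem 4.1** *Every instance satisfies $|\mathcal L|=O(d^{2m})$, with a constant depending only on $c$ and $\rho$.*

*Proof* For $v_0\in\mathcal L$, let $Z(v_0)$ be the semialgebraic set of local robust optimal solutions with value $v_0$. The proof has three steps.

*Step 1: $Z(v_0)$ has real codimension at most $2m$.* Fix $z_0\in Z(v_0)$, $\eta_0\in U$ and $\gamma_0\in V$. Consider the following $c+\rho$ holomorphic functions:

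- $f_\eta-f_{\eta_0}$ for $\eta\ne\eta_0$, and $g_\gamma-g_{\gamma_0}$ for $\gamma\ne\gamma_0$;
- $h_1,\dots,h_q$;
- $\rho$ linear forms with common kernel $\ker(A+B)=\ker A\cap\ker B$.

Their common level set $X$ through $z_0$ has complex dimension at least $n-m$ at $z_0$. Near $z_0$, it lies in $F$.

On $X$, the function $N-v_0D$ equals $\operatorname{Re}(f_{\eta_0}-v_0g_{\gamma_0})$ plus a constant, and it has the local minimum $0$ at $z_0$. By the maximum principle on analytic sets [6], it vanishes on $X$ near $z_0$. These points have value $v_0$ and lie in an open set on whose feasible part $\varphi\ge v_0$. They therefore belong to $Z(v_0)$.

*Step 2: auxiliary polynomials.* Apply the Tarski–Seidenberg theorem in the quantities $\operatorname{Re}f_\eta$, $\operatorname{Re}g_\gamma$, $\operatorname{Re}h_l$, $z^HAz$, $z^HBz$ and $v$. It shows that the graph

$$
E=\{(z,v):z\in F,\ \varphi(z)=v\}
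$$

is described by the signs of $O(1)$ real polynomials $P_i(z,v)$. These have degree $O(d)$ in $z$ and degree $O(1)$ in $v$, with constants depending only on $c$. For an index set $I$, put $P_I=\sum_{i\in I}P_i^2$. Fix an even integer $d'=O(d)$ larger than the $z$-degree of every $P_I$.

For $0\le e\le2m$, let $\pi$ range over the real affine maps $\mathbb R^e\to\mathbb C^n$, and put $H(y)=1+\sum_{j\le e}y_j^{d'}$. The discriminant of a form of degree $d'$ in $e+1$ variables vanishes exactly on singular forms. It is homogeneous of degree $(e+1)(d'-1)^e$ in the coefficients [7, Chap. 13]. Apply it to the homogenization in $y$ of

$$
P_I(\pi(y),v)-\varepsilon H(y).\tag{5}
$$

The result is a polynomial in $(\pi,v,\varepsilon)$. It is nonzero, because the homogenization of $H$ is nonsingular. Following Canny's device [4], let $R_{e,I}(\pi,v)$ be its lowest nonzero coefficient with respect to $\varepsilon$. Then $R_e=\prod_IR_{e,I}$ is a nonzero polynomial of degree $O(d^e)$ in $v$.

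*Step 3: if $Z(v_0)$ has codimension $e$, then $v-v_0$ divides $R_e$.* Choose an open set $O$ such that $Z(v_0)\cap O$ is a nonempty submanifold of codimension $e$ and $\varphi\ge v_0$ on $F\cap O$. Then

$$
\{(z,v)\in E:\ z\in O,\ v\le v_0\}=(Z(v_0)\cap O)\times\{v_0\}.
$$

Every $\pi$ in some nonempty open set meets this submanifold transversally at some $y_0$. Fix such a $\pi$, and let $I=\{i:P_i(\pi(y_0),v_0)=0\}$. Near $(\pi(y_0),v_0)$, the other $P_i$ keep their signs, so the zeros of $P_I$ lie in $E$. Consequently, in a small closed ball centred at $(y_0,v_0)$, the centre is the only point with $P_I(\pi(y),v)=0$ and $v\le v_0$.

For $\varepsilon>0$, minimize $v$ over the part of this ball where (5) is nonpositive. The centre is admissible, so a minimizer $(y_\varepsilon,v_\varepsilon)$ has $v_\varepsilon\le v_0$. It therefore tends to the centre as $\varepsilon\to0$, and it is eventually an interior point of the ball.

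At such a minimizer, both (5) and its $y$-gradient vanish, since otherwise $v$ could be lowered. So the discriminant vanishes at $(\pi,v_\varepsilon,\varepsilon)$. Dividing by its lowest power of $\varepsilon$ and letting $\varepsilon\to0$ gives $R_{e,I}(\pi,v_0)=0$.

Thus $R_e(\cdot,v_0)$ vanishes on an open set, hence identically, which proves the claim of Step 3. It follows that $|\mathcal L|\le\sum_{e\le2m}\deg_vR_e=O(d^{2m})$. □

For the lower bound, we superpose polyharmonic bumps at widely separated scales. Gómez-Serrano et al. [8] use a related superposition to produce nested nodal loops.

**Lemma 4.1** *Let $a_1<\dots<a_J$ be integer multiples of $5$, and let $k_1,\dots,k_J$ be positive integers. There are real quadratic polynomials $\lambda_j$ such that*

$$
\sum_j\lambda_j(r^2)\,r^{a_j}\cos k_j\theta,\qquad t=re^{i\theta},
$$

*has $\sum_jk_j$ disjoint wells on $\mathbb C$ whose closures avoid $0$.*

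*Proof* Suppose that the first $J-1$ terms have been chosen. With $a=a_J$ and $k=k_J$, add

$$
s^{-1/2}(r^2/s^2-1)(r^2/s^2-4)\,r^a\cos k\theta .
$$

As $s\to\infty$, this term tends to zero uniformly on the closures of the old wells.

Now put $r=s\varrho$ with $1\le\varrho\le2$. The old terms are $O(s^{a-1})$. So the new sum, divided by $s^{a-1/2}$, converges uniformly to

$$
(\varrho^2-1)(\varrho^2-4)\varrho^a\cos k\theta .
$$

This limit is negative in the $k$ sectors where $1<\varrho<2$ and $\cos k\theta>0$, and it vanishes on their boundaries. For large $s$, Lemma 2.2(a) preserves the old wells and gives $k$ new ones, disjoint from them. □

A *block of type $(\rho,c)$* is a function on $\mathbb C^{\rho+c}$ of the form

$$
\sum_{j\le\rho}M_j|u_j|^2+\operatorname{Re}p(u),\qquad M_j>0,\tag{6}
$$

considered on the set $\{\operatorname{Re}h_1=\dots=\operatorname{Re}h_c=0\}$. Here $p$ and the $h_l$ are holomorphic polynomials, and their largest degree is the degree of the block.

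**Lemma 4.2** *For every integer $b\ge1$, there are blocks of degree at most $18b$ and of types $(1,0)$, $(0,1)$, $(2,0)$, $(1,1)$ with at least $b$, $b^2$, $b^3$, $b^4$ disjoint wells, respectively.*

*Proof* We use repeatedly that $(\operatorname{Im}t)^2=\frac12|t|^2-\frac12\operatorname{Re}t^2$.

*Type $(1,0)$.* The function $\operatorname{Re}\prod_{j=1}^b(t-j)^2$ has $b$ disjoint wells on $\mathbb R$. Apply Lemma 2.2(b) with $\Pi=(\operatorname{Im}t)^2$.

*Type $(0,1)$.* Take $h_1=it^{2b}$ and $p=(1+t)^{4b}$, again following [18]. The set $\operatorname{Re}h_1=0$ consists of the rays $\arg t=\pi j/(2b)$. On each of the $b$ rays with $b\le j<2b$, the angle $\arg(1+t)$ increases through all of $(0,\pi/2)$. Each such ray thus contains $b$ disjoint segments inside which $\operatorname{Re}p<0$ and at whose ends $\operatorname{Re}p=0$. Thin annular sectors around these segments are the required wells.

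*Type $(2,0)$.* Apply Lemma 4.1 with $a_j=k_j=5j$, $1\le j\le b$. This gives at least $b^2$ wells $O$, whose closures lie in some strip $|\operatorname{Im}t|<R$. Let $T$ be $R$ times the Chebyshev polynomial of degree $b$. It maps each of $b$ disjoint open intervals $I$ monotonically onto $(-R,R)$. On

$$
\Sigma=\{(t,x):\ x\in\mathbb R,\ \operatorname{Im}t=T(x)\}
$$

we have $|t|^2=t(t-2iT(x))$. The function of Lemma 4.1 therefore agrees on $\Sigma$ with

$$
\operatorname{Re}\sum_j\lambda_j\big(t(t-2iT(x))\big)\,t^{5j},
$$

which has degree at most $7b+2$.

Each set $O\times\{\operatorname{Re}x\in I,\ |\operatorname{Im}x|<1\}$ is a well on $\Sigma$, because its boundary meets $\Sigma$ only over $\partial O$. There are at least $b^3$ such sets. For real $x$,

$$
(\operatorname{Im}t-T(x))^2=(\operatorname{Im}t)^2+\operatorname{Re}\big(2itT(x)+T(x)^2\big).
$$

Use the right-hand side as $\Pi$ in Lemma 2.2(b) to pass from $\Sigma$ to $\mathbb C\times\mathbb R$. Then use $(\operatorname{Im}x)^2$ to pass to $\mathbb C^2$. The resulting function has the form (6).

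*Type $(1,1)$.* Put $w=t^{5b+1}x$ and $\Sigma=\{(t,x):\bar t=w\}$. On $\Sigma$, for $t=re^{i\theta}\ne0$, we have $tw=r^2$ and $x=r^{-5b}e^{-i(5b+2)\theta}$. Hence

$$
\operatorname{Re}(t^{5l}x^j)=r^{5(l-bj)}\cos\big(((5b+2)j-5l)\theta\big).
$$

For $0\le l<b$ and $b<j\le2b$, the $b^2$ exponents of $r$ are distinct multiples of $5$, and every frequency exceeds $b^2$. By Lemma 4.1, a suitable function

$$
\operatorname{Re}\sum_{l,j}\lambda_{lj}(tw)\,t^{5l}x^j
$$

has at least $b^4$ disjoint wells on $\Sigma$. They have the form $O\times\{|x|<R\}$ with $R$ large. The degree is at most $17b+1$.

Now put $h_1=t-w$. Within the set $\operatorname{Re}h_1=0$, the set $\Sigma$ is defined by $\operatorname{Im}(2t-h_1)=0$. On $\operatorname{Re}h_1=0$ we also have

$$
\big(\operatorname{Im}(2t-h_1)\big)^2=4(\operatorname{Im}t)^2+\operatorname{Re}(4th_1-h_1^2).
$$

The right-hand side has degree at most $10b+4$, and its only nonpluriharmonic term is $2|t|^2$. Using it as $\Pi$ in Lemma 2.2(b) gives the required block. □

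**Theorem 4.2** *Let $n\ge1$, $c\ge0$ and $d\ge18$, and let $A$ be any positive semidefinite Hermitian $n\times n$ matrix of rank $\rho$. There is an instance with this $A$, with $|V|=1$, $g\equiv1$ and $B=0$, such that*

$$
|\mathcal L|\ge\lfloor d/18\rfloor^{\sigma},\qquad \sigma=\min\{2m,\ \lfloor3m/2\rfloor+c\}.
$$

*It can be chosen with $|U|=1$ and $q=c$, or with $|U|=c+1$ and $q=0$.*

*Proof* If $m=0$, take a positive constant objective. Otherwise put $b=\lfloor d/18\rfloor$, $c'=\min\{c,n\}$ and $\rho'=m-c'\le\rho$. We add blocks from Lemma 4.2 in disjoint sets of variables, using Lemma 2.2(c).

If $\rho'\le c'$, take $\rho'$ blocks of type $(1,1)$ and $c'-\rho'$ blocks of type $(0,1)$. This gives $b^{2m}$ disjoint wells.

If $\rho'>c'$, then $c'=c$. Take $c$ blocks of type $(1,1)$ and $\lfloor(m-2c)/2\rfloor$ blocks of type $(2,0)$, together with one block of type $(1,0)$ if $m$ is odd. The exponent of $b$ is then

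$$
4c+\lfloor3(m-2c)/2\rfloor=\lfloor3m/2\rfloor+c .
$$

In both cases we obtain a block of type $(\rho',c')$ on $\mathbb C^m$ with at least $b^\sigma$ disjoint wells. If $c'<c$, repeat a constraint. If $\rho'<\rho$, add small positive multiples of $|u_j|^2$ for $\rho'<j\le\rho$, which is possible because $\rho\le m$. After rescaling the variables, the function is

$$
\psi(u)=\sum_{j\le\rho}|u_j|^2+\operatorname{Re}p(u).\tag{7}
$$

For $\rho\ge1$, substitute $z_1=1+\sqrt2\,\delta u_1$ and $z_j=\delta u_j$ for $j\ge2$, and write $z'=(z_1,\dots,z_\rho)$. Taylor's formula gives

$$
2\delta^{-2}|z'|=\sum_{j\le\rho}|u_j|^2+\operatorname{Re}\big(2\delta^{-2}+2\sqrt2\,\delta^{-1}u_1-u_1^2\big)+O(\delta)
$$

uniformly for bounded $u$, as $\delta\to0$. By Lemma 2.2(a), some function $|z'|+\operatorname{Re}f(z)$ with $\deg f\le d$ has $b^\sigma$ disjoint wells on the transformed set $\{\operatorname{Re}h_1=\dots=\operatorname{Re}h_c=0\}$. For $\rho=0$, this already holds for (7).

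Next apply Lemma 2.2(b). For the version with $q=c$, use $\Pi=-\sum_l\operatorname{Re}h_l$ on the set where all $\operatorname{Re}h_l\le0$. For the version with $c+1$ scenarios, use

$$
\Pi=\max\Big\{\operatorname{Re}h_1,\dots,\operatorname{Re}h_c,\ -\sum_l\operatorname{Re}h_l\Big\}
$$

on $\mathbb C^m$. Separate the minima by Lemma 2.2(d), and add a constant to make them positive. Finally, regard the data as functions on $\mathbb C^n$, and make a linear change of variables that turns $|z'|$ into $\|z\|_A$. □

Call a condition *local* if its validity at a point depends only on the germs there of the objective data and of the active constraints. This covers (1), as well as conditions involving derivatives of any order.

**Corollary 4.1** *Fix $n,c,\rho$ with $2c\ge m$.*

(a) *The largest values of $|\mathcal K|$ and $|\mathcal L|$ have exact orders $d^{2n}$ and $d^{2m}$, respectively.*

(b) *Consider a local condition that holds at every robust optimal solution at which no constraint is active. On some instance, it accepts points with $\Omega(d^{2m})$ distinct objective values.*

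*Proof* Here $\sigma=2m$. So (a) follows from Theorems 3.1, 3.2, 4.1 and 4.2 and Remark 3.1.

For (b), take the unconstrained instance of Theorem 4.2. Each local solution becomes a global solution when we add affine constraints describing a small box around it. These constraints are inactive at the solution, so the condition holds there in the original instance as well. □

**Remark 4.1** The hypothesis $2c\ge m$ holds whenever $\rho\le c$, and in particular whenever $A=B=0$. If $c+\rho\ge n$ and $2c\ge n$, no local necessary condition improves the worst-case count of the KKT conditions by more than a constant factor. If $c+\rho<n$, there are instances in which only a fraction $O(d^{-2(n-c-\rho)})$ of the KKT values are locally optimal.

**Corollary 4.2** *For $n\ge1$ and $d\ge18$, there is a polynomial $f$ of degree at most $d$ such that the map $z\mapsto\overline{\nabla f(z)}$ has at least $\lfloor d/18\rfloor^{\lfloor3n/2\rfloor}$ attracting fixed points in $\mathbb C^n$.*

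*Proof* For $c=0$ and $\rho=n$, write (7) as $|z|^2-2\operatorname{Re}f(z)$. By Sard's theorem, a small linear change of $f$ makes all critical points nondegenerate. At the minimizer in each well, we then have $z=\overline{\nabla f(z)}$ and

$$
\operatorname{Re}\,u^{\top}f''(z)u<|u|^2\qquad\text{for all }u\ne0 .
$$

Since $f''(z)$ is complex symmetric, Takagi's factorization gives $\|f''(z)\|<1$. So the fixed point is attracting. □

**Remark 4.2** In one variable, the number of attracting fixed points is less than the degree of the map when that degree exceeds one [9]. Already in $\mathbb C^2$, Corollary 4.2 gives order $d^3$ such points, while the topological degree and the number of coefficients are both $O(d^2)$.

## 5 Conclusions

For (RCFP) with finite uncertainty sets and holomorphic polynomial data, the KKT conditions leave order $d^{2n}$ candidate values in the worst case. When $2c\ge m$, the best possible local necessary condition leaves order $d^{2m}$. This count is attained by local optimality itself, and we do not claim an efficient test for it.

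Two questions remain open. For $2c<m$, we have only placed the exponent for local robust optimal values between $\lfloor3m/2\rfloor+c$ and $2m$. We also do not know whether the bound $O(d^{2n-1})$ of Theorem 3.3(b) extends to matrices $A$ of higher rank.
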